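\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\vect}{\mathtt{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ul}{\underline{\ell}}
\newcommand{\ur}{\underline{r}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}

\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Gaussian Kronecker product regression: a sharp recovery threshold down to two observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much signal is needed to estimate $\nu=\sum_k\beta_{2k}\otimes\beta_{1k}$ from $n$ pairs $Y_i=\sum_k\beta_{1k}X_i\beta_{2k}^\top+E_i$, where the $X_i$ are $q_1\times q_2$ standard Gaussian matrices and the $E_i$ are $p_1\times p_2$ Gaussian matrices. The estimator of Chen and Tang requires $n\ge q_1q_2$. We give a polynomial-time spectral estimator that finds, with an explicit positive correlation, each Kronecker component whose strength $\sigma$ satisfies $n\sigma^2>(1+\epsilon)\sqrt{p_1p_2q_1q_2}$, even for $n=2$. We assume bounded aspect ratios, a bounded total signal-to-noise ratio, a mild growth condition, and weakly dependent responses with standardized row and column second moments. The constant one cannot be improved. Below it no estimator is correlated with a random rank-one coefficient, either when $q_s\le p_s\le nq_s$ and the noise makes the responses white, or when the noise is white, $q_s\ll p_s$ and $n\to\infty$. In particular, for fixed $n\ge2$ and large square orthogonal $U,V$, the model $Y_i=\tau UX_iV^\top+E_i$ with standard Gaussian noise has its weak recovery threshold exactly at $(n-1)\tau^2=1$.
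\end{abstract}

\section{Introduction}\label{sec:intro}

When the predictor and the response of a regression are both matrices, an unrestricted linear model has far too many coefficients. A common remedy is to let the coefficients act on rows and columns separately \citep{DingCook,ChenXiaoYang}. For $X_i\in\R^{q_1\times q_2}$ and $Y_i\in\R^{p_1\times p_2}$, \citet{ChenTang} consider the model
\begin{equation}\label{eq:model}
Y_i=\sum_{k=1}^d\beta_{1k}X_i\beta_{2k}^\top+E_i,\qquad i=1,\dots,n,
\end{equation}
that is, $\vect(Y_i)=\nu\,\vect(X_i)+\vect(E_i)$ with $\nu=\sum_k\beta_{2k}\otimes\beta_{1k}$. The rearrangement $R$ of \citet{VanLoan} is the linear isometry sending $\beta_2\otimes\beta_1$ to $\vect(\beta_2)\vect(\beta_1)^\top$. The singular value decomposition of $R(\nu)$ gives
\begin{equation}\label{eq:svd}
\nu=\sum_k\sigma_k\,\omega_{2k}\otimes\omega_{1k},\qquad \sigma_1\ge\sigma_2\ge\dots\ge0,
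\end{equation}
where $\{\omega_{1k}\}$ and $\{\omega_{2k}\}$ are orthonormal families of matrices.

The KRO-PRO-FAC algorithm of Chen and Tang rearranges the least squares estimate of $\nu$ and truncates its SVD; see also \citet{KoPA} for the denoising version. Put
\begin{equation}\label{eq:theta}
p=\sqrt{p_1p_2},\qquad q=\sqrt{q_1q_2},\qquad \theta_k=\sigma_k\sqrt{\frac{n}{pq}}.
\end{equation}
Their analysis assumes $n\gg q^2$ and bounds the rearranged noise by a multiple of $q^2\sqrt{p/n}$. It is therefore informative when $\theta_d^2\gg q^3$. We want to know how far these two requirements can be relaxed.

There is a natural benchmark. If $n\gg q^2$ and the noise is white with unit variance, the rearranged least squares estimate is close to $R(\nu)$ plus a matrix of independent entries of variance $1/n$. For such a matrix the $k$th singular vectors become informative at $\theta_k=1$ \citep{BBP,BGN}. This reasoning breaks down for small $n$. Least squares is undefined when $n<q^2$. The rearranged sample cross-covariance is still available, but it is a sum of only $n$ Kronecker products, and its $p^2q^2$ entries are functions of $n(p^2+q^2)$ random variables. Moreover, if $q$ is comparable to $p$, the signal in each $Y_i$ can have rank proportional to its dimension.

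The closest sharp results that we know of concern signals of much smaller rank. Given the design, \eqref{eq:model} is an instance of the matrix tensor product model of \citet{Reeves}. For fixed $q$, \citet{Rossetti} derive recovery conditions for approximate message passing in that model. \citet{YangSenLu} and \citet{DuHuLep} construct spectral methods that reach the recovery threshold in multi-view spiked models and in canonical correlation analysis, with a fixed number of spikes. \citet{BarbierKoRahman} treat symmetric matrix factorization with slowly growing rank. In a different direction, \citet{DerksenMakam} and \citet{Franks} show that very few observations can determine a Kronecker product \emph{covariance}. None of these results locates the threshold in \eqref{eq:model} for fixed $n$ and growing $q$.

In this paper we show that, for Gaussian data with standardized responses, the threshold remains at $\theta_k=1$, with no correction for small $n$. Section~\ref{sec:method} adds two data-dependent diagonal blocks to the rearranged cross-covariance. Under the two conditions of Section~\ref{sec:theory}, the resulting matrix counts the components above the threshold, estimates their strengths consistently, and estimates their factors with the same limiting angles as in the benchmark (Theorem~\ref{thm:upper}). Theorem~\ref{thm:lower} is a matching nonasymptotic lower bound for all $n$ and all dimensions with $q_s\le p_s\le nq_s$. Theorem~\ref{thm:white} is a matching lower bound for white noise when $q\ll p$ and $n\to\infty$. Proofs are in the Appendix.

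\section{Methodologies}\label{sec:method}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\cos(A,B)=\langle A,B\rangle/(\|A\|_F\|B\|_F)$, with $\cos(0,B)=0$. The eigenvalues of a symmetric matrix $H$ are $\mu_1(H)\le\mu_2(H)\le\cdots$. For $s\in\{1,2\}$ let $s'=3-s$ and
\[
\alpha_s=\frac{p}{p_s},\qquad \gamma_s=\frac{q}{q_s},\qquad \kappa_s=\frac{p_sq_s}{pq}.
\]
Then $\alpha_1\alpha_2=\gamma_1\gamma_2=\kappa_1\kappa_2=1$ and $\kappa_s=\alpha_{s'}\gamma_{s'}$. All six numbers equal one when the $X_i$ and $Y_i$ are square.

\subsection{A corrected rearrangement}

Let $\V_{sj}=\R^{p_s\times q_j}$. A candidate pair of factors is an element $\xi=(\xi_1,\xi_2)$ of $\V=\V_{11}\oplus\V_{22}$. We let the responses act from the left and the predictors from the right:
\[
y_iA=\begin{cases}Y_i^\top A/\sqrt p,&A\in\V_{1j},\\ Y_iA/\sqrt p,&A\in\V_{2j},\end{cases}
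\qquad
x_iA=\begin{cases}AX_i/\sqrt q,&A\in\V_{s1},\\ AX_i^\top/\sqrt q,&A\in\V_{s2}.\end{cases}
\]
On $\bigoplus_{s,j}\V_{sj}$ the maps $x_i$ and $y_i$ are symmetric and commute with each other. The bilinear form
\[
\Gamma(\xi)=\sum_i\langle y_i\xi_1,x_i\xi_2\rangle=\sum_i\langle y_i\xi_2,x_i\xi_1\rangle=\frac1{\sqrt{pq}}\sum_i\langle Y_i,\xi_1X_i\xi_2^\top\rangle
\]
is, up to scale, that of the rearranged cross-covariance $R\big(\sum_i\vect(Y_i)\vect(X_i)^\top\big)$.

For $0\le t<1$ set
\[
z=t/\sqrt n,\qquad a_s=1-z^2\alpha_s/\gamma_s,
\]
and define a symmetric matrix $H_t$ on $\V$ by
\begin{equation}\label{eq:H}
\begin{split}
\langle\xi,H_t\xi\rangle={}&a_1a_2\sum_s(1-t^2\alpha_s\gamma_s)\|\xi_s\|_F^2-2z(1-z^4)\,\Gamma(\xi)\\
&+z^2\sum_s\sum_i\Big(a_s\gamma_s\|y_i\xi_s\|_F^2+a_{s'}\alpha_s\|x_i\xi_s\|_F^2\Big).
\end{split}
\end{equation}
The off-diagonal block of $H_t$ is a multiple of the rearranged cross-covariance. The first diagonal block is a Kronecker sum built from $\sum_iY_iY_i^\top$ and $\sum_iX_iX_i^\top$, and the second is built from $\sum_iY_i^\top Y_i$ and $\sum_iX_i^\top X_i$. For large $n$ these blocks are nearly scalar and the method reduces to rearranging and taking an SVD. For small $n$ their fluctuations are of the same order as those of $\Gamma$. The coefficients in \eqref{eq:H} are chosen so that all the fluctuations combine into a sum of squares (Lemma~\ref{lem:sos}).

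\subsection{The estimation algorithm}

We will show that $\mu_k(H_t)$ changes sign near $t=1/\theta_k$ when $\theta_k>1$. For $\theta>1$ define
\begin{equation}\label{eq:cos}
c_s(\theta)=\Big(\frac{\theta^4-1}{\theta^4+\kappa_s\theta^2}\Big)^{1/2}.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\{(X_i,Y_i)\}_{i=1}^n$ and a margin $\delta>0$}
\KwOut{$\hat d$, $\{\hat\theta_k,\hat\omega_{1k},\hat\omega_{2k}\}_{k\le\hat d}$ and $\hat\nu$}
If $n<\max_s\alpha_s/\gamma_s$, return $\hat d=0$ and $\hat\nu=0$.\;
Let $t_0=1/(1+\delta)$ and let $\hat d$ be the number of negative eigenvalues of $H_{t_0}$.\;
For $k\le\hat d$, find a zero $\hat t_k\in(0,t_0)$ of $t\mapsto\mu_k(H_t)$ and set $\hat\theta_k=1/\hat t_k$.\;
For $k=1,\dots,\hat d$, let $\hat\xi_k$ minimize $\|H_{\hat t_k}\xi\|_F$ over unit vectors $\xi\in\V$ orthogonal to $\hat\xi_1,\dots,\hat\xi_{k-1}$.\;
Let $\hat\omega_{1k},\hat\omega_{2k}$ be the two components of $\hat\xi_k$, each rescaled to unit norm.\;
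Return $\hat\nu=\sqrt{pq/n}\,\sum_{k\le\hat d}\hat\theta_k\,c_1(\hat\theta_k)c_2(\hat\theta_k)\,\hat\omega_{2k}\otimes\hat\omega_{1k}$.
\caption{Kronecker Bethe Hessian estimator}\label{alg}
\end{algorithm}

Since $H_0=I$, the zero in step 3 exists and can be found by bisection. Accuracy $1/p$ is enough for our results. The algorithm therefore solves $O(1+\hat d\log p)$ eigenvalue problems of dimension at most $p_1q_1+p_2q_2$.

\begin{remark}
The matrix $H_t$ is modelled on the Bethe Hessian of a sparse graph. Counting its negative eigenvalues is an idea of \citet{Saade}, and tuning the parameter to a zero crossing appears in \citet{DallAmico}. The weights in step 6 are the shrinkage weights of \citet{GavishDonoho} for the benchmark problem with independent entries.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

Throughout, the pairs $(X_i,E_i)$ are independent and identically distributed, $X_i$ has independent $\mathcal N(0,1)$ entries, and $E_i$ is a centered Gaussian matrix independent of $X_i$. Limits are taken as $p\to\infty$. The sample size may stay fixed or grow.

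\begin{cond}\label{c:dim}
$q_s\le p_s$ for $s=1,2$, the ratios $p_1/p_2$ and $q_1/q_2$ are bounded away from $0$ and $\infty$, $\log p=o(q\sqrt n)$, and $\sum_k\theta_k^2=O(1)$.
\end{cond}

\begin{cond}\label{c:cov}
The matrix $\Sigma_Y=\mathrm{Cov}(\vect(Y_1))$ satisfies $\|\Sigma_Y\|_2=o(p/\log p)$, and
\[
\eta:=\max\big\{\|p_2^{-1}\E Y_1Y_1^\top-I\|_2,\ \|p_1^{-1}\E Y_1^\top Y_1-I\|_2\big\}\to0 .
\]
\end{cond}

Condition~\ref{c:dim} places the signal on the scale of the threshold and does not restrict the Kronecker rank. Condition~\ref{c:cov} fixes the row and column second moments of the response. The rest of its covariance may be unknown.

\begin{remark}\label{rem:examples}
Under Condition~\ref{c:dim}, Condition~\ref{c:cov} holds in the following two cases.

(i) \emph{White responses.} Here $\|\nu\|_2\le1$ and $\mathrm{Cov}(\vect(E_1))=I-\nu\nu^\top$, so $\Sigma_Y=I$. In this case $\sum_k\theta_k^2\le n$, so for bounded $n$ every such $\nu$ is allowed.

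(ii) \emph{White noise and $n\to\infty$}, however slowly, with $d$ fixed and $\|\omega_{sk}\|_2^2=O(1/q)$. Indeed $\|\Sigma_Y\|_2=1+\|\nu\|_2^2=1+O(p/(nq))$, and $\E Y_1Y_1^\top-p_2I=\sum_k\sigma_k^2\omega_{1k}\omega_{1k}^\top$ has norm $O(p/n)$; likewise for $\E Y_1^\top Y_1$. The bound on $\omega_{sk}$ holds if these matrices are well conditioned or if $q$ is bounded.
\end{remark}

\begin{theorem}\label{thm:upper}
Assume Conditions~\ref{c:dim} and~\ref{c:cov}. Fix $\delta>0$ and an integer $d_0\ge0$ such that $\liminf\theta_{d_0}>1+\delta>\limsup\theta_{d_0+1}$, where $\theta_0=\infty$. Then Algorithm~\ref{alg} returns $\hat d=d_0$ with probability tending to one. For $k\le d_0$ and $s=1,2$,
\[
\hat\theta_k=\theta_k+o_P(1),\qquad \sum_{l\le d_0}\langle\hat\omega_{sk},\omega_{sl}\rangle^2=c_s^2(\theta_k)+o_P(1).
\]
Moreover,
\begin{equation}\label{eq:loss}
\frac n{pq}\|\hat\nu-\nu\|_F^2=\sum_k\theta_k^2-\sum_{k\le d_0}\theta_k^2\,c_1^2(\theta_k)\,c_2^2(\theta_k)+o_P(1).
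\end{equation}
\end{theorem}

The sample size enters these limits only through the $\theta_k$. They are the same as the limits for a low-rank matrix in noise with independent entries \citep{BGN,GavishDonoho}.

For the lower bounds let $U\in\R^{p_1\times q_1}$ and $V\in\R^{p_2\times q_2}$ be independent and uniformly distributed among matrices with orthonormal columns, and take
\begin{equation}\label{eq:prior}
\nu=\rho\,V\otimes U,\qquad\text{so that}\qquad \theta^2:=\theta_1^2=n\rho^2q/p .
\end{equation}
Estimators may know $\rho$ and have unlimited computing time. Expectations include the average over $U$ and $V$. Since $\|\hat\nu-\nu\|_F^2/\|\nu\|_F^2\ge1-\cos^2(\hat\nu,\nu)$, a vanishing cosine means that $\hat\nu$ does no better than the zero estimate.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, let $q_s\le p_s\le nq_s$ for $s=1,2$, and let $0<\theta<1$. Draw $\nu$ from \eqref{eq:prior}, in which necessarily $\rho<1$, and let $\mathrm{Cov}(\vect(E_1)\mid\nu)=I-\nu\nu^\top$. There is a constant $C_\theta$ depending only on $\theta$ such that all estimators $\hat U$ and $\hat\nu$ satisfy
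\[
\E\cos^2(\hat U,U)\le\frac{C_\theta}{\sqrt{p_1q_1}},\qquad
\E\cos^2(\hat\nu,\nu)\le\frac{C_\theta}{\sqrt{p_1q_1}},
\]
and symmetrically for $V$. Also, if $P$ is the marginal law of the data and $P_0$ is their law when $\rho=0$, then
\[
1+\chi^2(P\,\|\,P_0)\le2\prod_{k\ge1}(1-\theta^{4k})^{-1}.
\]
\end{theorem}

The last bound rules out a consistent test of $\nu=0$ for fixed $\theta<1$. For fixed $\theta>1$, under Condition~\ref{c:dim} and with $\delta<\theta-1$, the test that rejects when $\hat d\ge1$ is consistent by Theorem~\ref{thm:upper} and Remark~\ref{rem:examples}(i). In this model, then, detection and weak recovery have the same threshold, and it is reached in polynomial time.

The noise in Theorem~\ref{thm:lower} has independent entries when $p_s=q_s$ for both $s$. In general its covariance depends on the column spaces of $U$ and $V$. The next result treats white noise and allows $n\ll p/q$, as in the high-dimensional regime of \citet{ChenTang}. It matches Theorem~\ref{thm:upper} by Remark~\ref{rem:examples}(ii). For bounded $q$ it is essentially the known lower bound for a spiked matrix; the point is that $q$ may grow and $n$ may be far smaller than $q^2$.

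\begin{theorem}\label{thm:white}
Draw $\nu$ from \eqref{eq:prior} and let $E_1$ have independent $\mathcal N(0,1)$ entries. Suppose that $p_1/p_2$ and $q_1/q_2$ are bounded away from $0$ and $\infty$, $q=o(p)$, $n\to\infty$ and $\limsup\theta<1$. Then $\E\cos^2(\hat U,U)$, $\E\cos^2(\hat V,V)$ and $\E\cos^2(\hat\nu,\nu)$ tend to zero for all estimators.
\end{theorem}

The simplest case has white noise, a signal of full rank and a fixed sample size.

\begin{corollary}\label{cor}
Fix $n\ge2$ and a known $\tau>0$. Let $Y_i=\tau UX_iV^\top+E_i$, where all matrices are $p\times p$, $U$ and $V$ are independent Haar orthogonal matrices, and $X_i,E_i$ have independent $\mathcal N(0,1)$ entries. Put $\nu=\tau V\otimes U$. If $(n-1)\tau^2<1$, every estimator has $\E\|\hat\nu-\nu\|_F^2/\|\nu\|_F^2\ge1-O(1/p)$. If $(n-1)\tau^2>1$, a polynomial-time estimator achieves
\[
\frac{\|\hat\nu-\nu\|_F^2}{\|\nu\|_F^2}\ \xrightarrow{\ P\ }\ 1-\Big(\frac{(n-1)\tau^2-1}{n\tau^2}\Big)^2<1 .
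\]
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:upper} splits each Gaussian variable into a creation and an annihilation operator. \citet{Fock} develop this device into a general approach to matrix concentration. The new step here is the factorization in Lemma~\ref{lem:sos}, which holds although $X_i$ and $Y_i$ are correlated.

The lower bounds pass from a second moment to estimation as in \citet{Banks}. When $p_s=q_s$, the second moment in Theorem~\ref{thm:lower} counts polynomial invariants of a tuple of matrices. The divergence of such counts is known in physics as the Hagedorn transition \citep{Sundborg,Aharony}, and invariants are used for statistical lower bounds by \citet{KMW}. To handle $p_s>q_s$ we compare powers of positive definite kernels, an idea taken from inequalities for holomorphic functions \citep{Burbea}.
\end{remark}

\section{Conclusion}

Under Conditions~\ref{c:dim} and~\ref{c:cov}, weak recovery in \eqref{eq:model} does not need $n\gg q_1q_2$ or a strong signal. It is enough that $n\sigma_k^2$ exceed $\sqrt{p_1p_2q_1q_2}$ by a constant factor, and in the settings of Theorems~\ref{thm:lower} and~\ref{thm:white} no estimator can do with less.

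Three questions remain. First, we prove that the threshold is optimal, but not the loss \eqref{eq:loss} above it. For fixed $n$ that loss stays positive as the noise vanishes, so a refinement step should help. Second, we do not determine the threshold for white noise when $n$ is fixed and $p/q$ stays away from one, where Condition~\ref{c:cov} fails. Third, our proofs use Gaussianity throughout, and we do not know whether Theorem~\ref{thm:upper} extends to sub-Gaussian data.

\appendix
\section{Proofs of Stated Results}

\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to prove the theorem along a subsequence of any given subsequence. We may thus assume that $\alpha_s,\gamma_s$ converge and that $\theta_k\to\bar\theta_k$ for $k\le d_0+1$. By Cauchy--Schwarz, for $s=1,2$,
\[
\theta_1^2/n=\big(\E\langle y_1\omega_{s1},x_1\omega_{s'1}\rangle\big)^2\le(1+\eta)\,\alpha_s/\gamma_s .
\]
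If the algorithm stops in step 1 infinitely often, this gives $\bar\theta_1\le1$. Then $d_0=0$ and the output of step 1 is as claimed. So assume $n\ge\max_s\alpha_s/\gamma_s$, which gives $1-t^2\le a_s\le1$.

Define a deterministic symmetric matrix $\cR$ on $\V$ by
\[
\langle\xi,\cR\xi\rangle=2\sqrt n\,\big\langle\xi_1,\E[x_1y_1]\,\xi_2\big\rangle=2\sum_k\theta_k\langle\omega_{1k},\xi_1\rangle\langle\omega_{2k},\xi_2\rangle .
\]
Its nonzero eigenvalues are the $\pm\theta_k$, its Frobenius norm is bounded, and $\omega_k=(\omega_{1k},\omega_{2k})$ satisfies $\cR\omega_k=\theta_k\omega_k$.

\medskip\noindent\textbf{Step 1: Creation and annihilation operators.}
Write the data as a linear function of a standard Gaussian vector $g$. For a linear form $Z=h^\top g$, let $Z^-=\partial_h$ and $Z^+=Z-\partial_h$ act on polynomials in $g$. We use the following standard facts \citep{Janson}. The operators $Z^+$ and $Z^-$ are adjoint in $L^2$. They raise and lower the degree by one. Any two operators $Z^+,W^+$ commute, and
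\[
[Z^-,W^+]=[Z^-,W]=\E[ZW].
\]
A polynomial $f$ of degree at most $k$ satisfies $\E|\nabla f|^2\le k\E f^2$. Hence, if the covariance matrix of $(Z_u)$ has norm at most $K$ and $f,f_u$ have degree at most $k$,
\begin{equation}\label{eq:number}
\sum_u\E(Z_u^-f)^2\le Kk\,\E f^2,\qquad \E\Big(\sum_uZ_u^+f_u\Big)^2\le K(k+1)\sum_u\E f_u^2 .
\end{equation}
The second bound is the adjoint of the first.

A \emph{field} is a polynomial in $g$ with values in $\bigoplus_{s,j}\V_{sj}$. For fields, and for $n$-tuples of fields, write $(\xi,\xi')=\E\langle\xi,\xi'\rangle$. In this proof $\|\cdot\|$ is the associated norm, or the corresponding operator norm. Let $\ell_i$ be $y_i$ with each entry $Z$ of $Y_i$ replaced by $Z^+$, and obtain $r_i$ from $x_i$ in the same way. Their adjoints are obtained by using $Z^-$, and
\begin{equation}\label{eq:comm}
y_i=\ell_i+\ell_i^*,\quad x_i=r_i+r_i^*,\quad \ell_ir_i=r_i\ell_i,\quad \ell_i^*x_i=x_i\ell_i^*+\E[x_iy_i].
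\end{equation}
For a tuple $w$ and a field $\xi$ put
\[
\ell w=\sum_i\ell_iw_i,\qquad \ell^*\xi=(\ell_i^*\xi)_{i\le n},\qquad \ul\xi=(\ell_i\xi)_{i\le n},
\]
and define $r,r^*,\ur$ likewise. Both $\ell^*$ and $r^*$ vanish on constant fields.

\begin{lemma}\label{lem:rel}
On fields and tuples of degree at most $k$ with values in $\V_{sj}$,
\begin{align*}
\|\ell^*\ell-\alpha_s\|&\le\alpha_s\eta+k\|\Sigma_Y\|_2/p,&
\|\ul^*\ul-n\alpha_s\|&\le n\alpha_s\eta+k\|\Sigma_Y\|_2/p,\\
\|r^*r-\gamma_j\|&\le k/q,&
\|\ur^*\ur-n\gamma_j\|&\le k/q .
\end{align*}
If $w$ and $\phi$ are tuples of degree at most $k$ with values in $\V_{sj}$ and $\V_{s'j}$, then
\begin{equation}\label{eq:pointwise}
\E\Big(\sum_i\big[\langle\phi_i,\ell_iw_i\rangle-\langle\ell_i^*\phi_i,w_i\rangle\big]\Big)^2\le\frac{(2k+1)\|\Sigma_Y\|_2}{p}\,\E\sum_i\|\phi_i\|_F^2\|w_i\|_F^2 .
\end{equation}
The same holds for the $r_i$, with $\phi$ valued in $\V_{sj'}$ and $1/q$ in place of $\|\Sigma_Y\|_2/p$.
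\end{lemma}

\begin{proof}
We treat $\ell$ with $s=2$. The other cases follow by transposing and by replacing $Y$ with $X$. We have $(\ell w)_{ac}=p^{-1/2}\sum_{i,b}Y^+_{i,ab}w_{i,bc}$. The commutation relation gives
\[
p\|\ell w\|^2=\sum_i\big(w_i,\E[Y_1^\top Y_1]w_i\big)+\sum_{i,i',a,b,b',c}\E\big[(Y^-_{i,ab}w_{i',b'c})(Y^-_{i',ab'}w_{i,bc})\big].
\]
By Cauchy--Schwarz and \eqref{eq:number}, the last sum is at most
\[
\sum_{i',b',c}\ \sum_{i,a,b}\E(Y^-_{i,ab}w_{i',b'c})^2\le k\|\Sigma_Y\|_2\|w\|^2
\]
in absolute value. The operator $\ell^*\ell$ is symmetric and preserves the space of tuples of degree at most $k$, and $p_1/p=\alpha_2$. This proves the first bound. The expansion of $p\|\ul\xi\|^2$ is the same, with $w_i=\xi$ and only the terms $i=i'$. Its last sum is at most $k\|\Sigma_Y\|_2\|\xi\|^2$ in absolute value, which gives the second bound.

Finally, $Z^+(ff')=fZ^+f'-(Z^-f)f'$. The sum on the left of \eqref{eq:pointwise} therefore equals $p^{-1/2}\sum_{i,a,b}Y^+_{i,ab}\big[(\phi_iw_i^\top)_{ab}\big]$, and \eqref{eq:number} applies.
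\end{proof}

By Conditions~\ref{c:dim} and~\ref{c:cov} we can choose integers $m$ with
\[
m/\log p\to\infty,\qquad m\|\Sigma_Y\|_2/p\to0,\qquad m/(q\sqrt n)\to0 .
\]
From now on operator norms refer to fields of degree at most $3m$, and $t\in[0,1)$ is fixed. Lemma~\ref{lem:rel} and $z\le n^{-1/2}$ give
\begin{equation}\label{eq:rel}
\begin{gathered}
\ell^*\ell=\alpha_s+o(1),\qquad z(r^*r-\gamma_j)=o(1),\\
n^{-1}\ul^*\ul=\alpha_s+o(1),\qquad n^{-1}\ur^*\ur=\gamma_j+o(1).
\end{gathered}
\end{equation}
In particular $\ell$, $zr$, $z\ul$ and $z\ur$ are bounded. Let $N$ be a deterministic linear map on $\V$ with bounded Frobenius norm. Applying \eqref{eq:pointwise} with every $\phi_i$ equal to a row of $N$, and summing over the rows, we get
\begin{equation}\label{eq:HS}
\|N\ell\|=o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: A sum of squares.}
On $\V$-valued fields define
\[
S=z\sum_i\ell_ir_i,\qquad T=z\sum_i\ell_ir_i^*,
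\]
and
\[
(B\xi)_s=\xi_s-z\,\ell w^{(s)},\qquad w^{(s)}_i=x_i\xi_{s'}-z\gamma_s\ell_i\xi_s\in\V_{s's}.
\]
By \eqref{eq:rel}, $\|zw^{(s)}\|=O(\|\xi\|)$, so $B$ is bounded.

\begin{lemma}\label{lem:sos}
Uniformly over $\V$-valued fields $\xi$ of degree at most $2m$,
\begin{equation}\label{eq:sos}
\big(\xi,(H_t+a_1a_2t\cR)\xi\big)=a_1a_2\|B\xi\|^2+z^2\sum_sa_s\gamma_s\|\ell^*(B\xi)_s\|^2+o(1)\|\xi\|^2 .
\end{equation}
On these fields $B=(1-T)(1-S)+o(1)$, and for large $p$ we have $\|B\xi\|\ge c\|\xi\|$ with a constant $c>0$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $o(1)\|\xi\|^2$. Fix $s$ and put
\[
u=\ell^*\xi_s,\qquad v=\ul\xi_s,\qquad h=(x_i\xi_{s'})_{i\le n},\qquad w=w^{(s)}=h-z\gamma_sv .
\]
Let $\Delta=-2z(u,w)+z^2\alpha_s^{-1}\|w\|^2$. Since $\ell^*\ell=\alpha_s^{-1}+o(1)$ on $\V_{s's}$,
\[
\|(B\xi)_s\|^2\approx\|\xi_s\|^2+\Delta,\qquad \|\ell^*(B\xi)_s\|^2\approx\|u\|^2+\alpha_s^{-1}\Delta .
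\]
Now use $z^2\gamma_s/\alpha_s=1-a_{s'}$. The part $F_s$ of the right side of \eqref{eq:sos} that belongs to $s$ satisfies $F_s\approx a_1a_2\|\xi_s\|^2+a_s(z^2\gamma_s\|u\|^2+\Delta)$, and
\[
\Delta=-2z(u,h)+2z^2\gamma_s(u,v)+z^2\alpha_{s'}\|h\|^2+(1-a_{s'})\big\{z^2\gamma_s\|v\|^2-2z(v,h)\big\}.
\]
Therefore
\begin{align*}
F_s\approx{}&a_1a_2\big\{\|\xi_s\|^2-z^2\gamma_s\|v\|^2+2z(v,h)\big\}\\
&+a_s\big\{z^2\gamma_s\|u+v\|^2+z^2\alpha_{s'}\|h\|^2-2z(u+v,h)\big\}.
\end{align*}
Here $z^2\|v\|^2\approx t^2\alpha_s\|\xi_s\|^2$ and $u+v=(y_i\xi_s)_i$, so $(u+v,h)=\E\Gamma(\xi)$. By \eqref{eq:comm}, the sum of $(v,h)$ over $s=1,2$ is
\[
\sum_i\big(\xi_1,(\ell_i^*x_i+x_i\ell_i)\xi_2\big)=\E\Gamma(\xi)+\tfrac12\sqrt n\,(\xi,\cR\xi).
\]
In $F_1+F_2$ the coefficient of $(\xi,\cR\xi)$ is thus $a_1a_2t$. The coefficient of $\E\Gamma(\xi)$ is $-2z(a_1+a_2-a_1a_2)=-2z(1-z^4)$. The remaining terms are those of \eqref{eq:H}. This proves \eqref{eq:sos}.

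Next, $B\xi=\xi-S\xi-T\xi+\big(z^2\gamma_s\ell\,\ul\xi_s\big)_s$. Since $T=z\ell r^*$ and $S=zr\ul$, we have $TS=\ell\,(zr^*r)\,(z\ul)$. By \eqref{eq:rel} this is $z^2\gamma_s\ell\,\ul+o(1)$ on $\V_{ss}$. Hence $B=(1-T)(1-S)+o(1)$.

Both $S=z\ell\ur$ and $T$ exchange $\V_{11}$ and $\V_{22}$. By \eqref{eq:rel}, their squared norms on $\V_{ss}$ are at most $t^2\alpha_s\gamma_s+o(1)$ and $z^2\alpha_s\gamma_{s'}+o(1)$. Multiplying over $s$ gives
\begin{equation}\label{eq:contract}
\|S^2\xi\|\le(t^2+o(1))\|\xi\|,\qquad \|T^2\xi\|\le(z^2+o(1))\|\xi\|.
\end{equation}
Since $(1+S)(1-S)=1-S^2$ and $t<1$, the operator $1-S$ is bounded below. The same holds for $1-T$, and hence for $B$.
\end{proof}

\noindent\textbf{Step 3: The bulk of the spectrum.}

\begin{lemma}\label{lem:bulk}
If $0\le j\le d_0$ and $t\bar\theta_{j+1}<1$, there are constants $c,C>0$ such that $\mu_{j+1}(H_t)\ge c$ and $\|H_t\|_2\le C$ with probability tending to one.
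\end{lemma}

\begin{proof}
Let $\cR'=\cR-\frac12\sum_{k\le j}\theta_k\omega_k\omega_k^\top$, so that $\cR'\preceq\theta_{j+1}I$. Let $H'=H_t+a_1a_2t(\cR-\cR')$. By \eqref{eq:HS}, $\cR'(B-1)=o(1)$, so $(\xi,\cR'\xi)=(B\xi,\cR'B\xi)+o(1)\|\xi\|^2$. Lemma~\ref{lem:sos} gives
\[
(\xi,H'\xi)\ge a_1a_2(1-t\theta_{j+1})\|B\xi\|^2-o(1)\|\xi\|^2 .
\]
Thus there are constants $0<2c<C$ such that, for large $p$, $2c\|\xi\|^2\le(\xi,H'\xi)\le C\|\xi\|^2$ on fields of degree at most $2m$.

Put $G=CI-H'$. Its compression to these fields has norm at most $C-2c$. The entries of $G$ have degree at most two, so for a constant unit vector $e$ the fields $Ge,\dots,G^me$ all have degree at most $2m$. Hence $\|G^me\|\le(C-2c)^m$, and summing over a basis gives $\E\tr G^{2m}\le(\dim\V)(C-2c)^{2m}$. Since $\dim\V=O(p^2)$ and $m/\log p\to\infty$, Markov's inequality shows that $\|G\|_2\le C-c$ with probability tending to one. On that event $cI\preceq H'\preceq2CI$. The lemma follows because $H'-H_t$ has rank at most $j$ and bounded norm.
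\end{proof}

The matrix $H_t$ is a polynomial in $t$ of degree at most six. Apply the norm bound at seven fixed points of $[0,t_0]$ and interpolate. With probability tending to one,
\begin{equation}\label{eq:lip}
\|H_t-H_{t'}\|_2\le C|t-t'|\qquad\text{for all }t,t'\in[0,t_0].
\end{equation}

\medskip\noindent\textbf{Step 4: The outliers.}

\begin{lemma}\label{lem:out}
For $t$ in any fixed finite subset of $[0,1)$ and $k\le d_0$, there are random vectors $\psi_k(t)\in\V$ such that, for $l\le d_0$ and $s=1,2$,
\begin{gather}
H_t\psi_k(t)=a_1a_2(1-t\theta_k)\omega_k+o_P(1),\label{eq:out1}\\
\cR\psi_k(t)=\theta_k\omega_k+o_P(1),\qquad \langle\psi_k(t)_s,\omega_{sl}\rangle=\mathbf 1_{k=l}+o_P(1),\label{eq:out2}\\
\langle\psi_k(t)_s,\psi_l(t')_s\rangle=\mathbf 1_{k=l}\,\frac{1+tt'\kappa_s}{1-(tt')^2}+o_P(1).\label{eq:out3}
\end{gather}
Vector errors are measured in $\|\cdot\|_F$.
\end{lemma}

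\begin{proof}
Take $\psi=\psi_k(t)=\sum_{j=0}^JS^j\omega_k$. We prove the claims for fixed $J$, up to an additional error that tends to zero as $J\to\infty$. The lemma then follows by letting $J$ grow slowly enough.

The field $\psi-\omega_k$ is $\ell$ applied to a bounded tuple, so \eqref{eq:HS} gives \eqref{eq:out2}.

Since $T\omega_k=0$, Lemma~\ref{lem:sos} and \eqref{eq:contract} give $\|B\psi-\omega_k\|\le Ct^J+o(1)$. Since $\ell^*\omega_k=0$, we have $(B\xi,\omega_k)=(\xi,\omega_k)$ for every $\xi$. Polarizing \eqref{eq:sos} therefore yields
\[
\big|\big(\xi,\ (H_t+a_1a_2t\cR)\psi-a_1a_2\omega_k\big)\big|\le(Ct^J+o(1))\|\xi\|
\]
for all $\xi$ of degree at most $2m$. Take $\xi$ equal to the second argument, which has degree at most $2J+2$. Together with \eqref{eq:out2} this gives \eqref{eq:out1}.

For \eqref{eq:out3} write $S=tS_1$, where $S_1=n^{-1/2}\ell\ur$. Let $\xi,\xi'$ be $\V_{s's'}$-valued fields of bounded degree and bounded norm. By Gaussian hypercontractivity, the $L^4$ norm of a field or tuple of bounded degree is at most a constant times its $L^2$ norm \citep{Janson}. Apply \eqref{eq:pointwise} with $\phi_i=S_1\xi$ and $w_i=n^{-1/2}r_i\xi'$, and then \eqref{eq:rel}, to get
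\[
\langle S_1\xi,S_1\xi'\rangle=\frac{\alpha_{s'}}n\sum_i\langle r_i\xi,r_i\xi'\rangle+o_P(1).
\]
Next apply the version of \eqref{eq:pointwise} for the $r_i$, with $\phi_i=r_i\xi/n$ and $w_i=\xi'$. Its right side is $O(1/(nq))=o(1)$. With \eqref{eq:rel} this gives
\[
\langle S_1\xi,S_1\xi'\rangle=\kappa_s\langle\xi,\xi'\rangle+o_P(1).
\]
Also $\langle\omega_{sl},S_1\xi\rangle=o_P(1)$ by \eqref{eq:HS}. By induction, $\langle(S_1^j\omega_k)_s,(S_1^{j'}\omega_l)_s\rangle$ is $o_P(1)$ unless $j=j'$ and $k=l$. In that case it is $1+o_P(1)$ for even $j$ and $\kappa_s+o_P(1)$ for odd $j$. Summing the geometric series gives \eqref{eq:out3}.
\end{proof}

\noindent\textbf{Step 5: The output of the algorithm.}
Fix $t\le t_0$ and $k\le d_0+1$. If $t\bar\theta_k<1$, then $\mu_k(H_t)\ge c$ with probability tending to one, by Lemma~\ref{lem:bulk}. Suppose instead that $t\bar\theta_k>1$, so that $k\le d_0$. By Lemma~\ref{lem:out}, the vectors $\psi_1(t),\dots,\psi_k(t)$ are asymptotically orthogonal, with norms bounded above and below, and
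\[
\langle\psi_l(t),H_t\psi_{l'}(t)\rangle=2a_1a_2(1-t\theta_l)\mathbf 1_{l=l'}+o_P(1).
\]
Hence $\mu_k(H_t)\le-c$ with probability tending to one.

Taking $t=t_0$ shows that $\hat d=d_0$ with probability tending to one. Now let $k\le d_0$ and $t_k=1/\bar\theta_k$. By \eqref{eq:lip} and compactness, with probability tending to one $\mu_k(H_t)$ has no zero in $[0,t_0]$ outside a given neighborhood of $t_k$. Thus $\hat t_k=t_k+o_P(1)$ and $H_{\hat t_k}=H_{t_k}+o_P(1)$.

Group the indices $k\le d_0$ according to the value of $\bar\theta_k$, and put $\psi_k=\psi_k(t_k)$. Let $I$ be a group, let $k\in I$, and let $\Psi_I$ be the span of $\{\psi_l:l\in I\}$. The eigenvalue bounds above show that $H_{t_k}$ has at most $|I|$ eigenvalues in $(-c,c)$. The $|I|$ asymptotically orthogonal vectors $\psi_l$, $l\in I$, satisfy $H_{t_k}\psi_l=o_P(1)$. Consequently, any random unit vector $\xi$ with $H_{t_k}\xi=o_P(1)$ lies within $o_P(1)$ of $\Psi_I$.

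We claim that $\hat\xi_k$ is such a vector, and argue by induction on $k$. The vectors $\hat\xi_l$ from earlier groups are asymptotically orthogonal to $\Psi_I$, by \eqref{eq:out3}. Fewer than $|I|$ vectors have been chosen from the group $I$. So $\Psi_I$ contains a unit vector within $o_P(1)$ of the feasible set in step 4. The minimum in that step is therefore $o_P(1)$, which proves the claim.

By \eqref{eq:out3}, $\|(\psi_l)_s\|_F^2=c_s^{-2}(\bar\theta_k)+o_P(1)$ for all $l\in I$. Hence there is a random $|I|\times|I|$ matrix $O$ with $OO^\top=I_{|I|}+o_P(1)$ and
\[
\hat\omega_{sk}=c_s(\bar\theta_k)\sum_{l\in I}O_{kl}(\psi_l)_s+o_P(1),\qquad k\in I,\ s=1,2 .
\]
By \eqref{eq:out2} and \eqref{eq:out3}, the $\hat\omega_{sk}$, $k\le d_0$, are asymptotically orthonormal and have the stated overlaps. Moreover
\[
\sqrt{n/(pq)}\,\langle\nu,\hat\omega_{2k}\otimes\hat\omega_{1k}\rangle=\big\langle(\hat\omega_{1k},0),\cR(0,\hat\omega_{2k})\big\rangle=\bar\theta_kc_1(\bar\theta_k)c_2(\bar\theta_k)+o_P(1).
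\]
Expanding $\|\hat\nu-\nu\|_F^2$ gives \eqref{eq:loss}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Step 1: Reduction to a second moment.}
Let $L_\nu$ be the likelihood ratio of the data given $\nu$ with respect to $P_0$. Let $(U',V',\nu')$ be an independent copy of $(U,V,\nu)$, and put $M_1=U^\top U'$ and $M_2=V^\top V'$. These two matrices are independent, and $M_s$ is distributed as the $q_s\times q_s$ corner of a Haar orthogonal matrix of order $p_s$.

Put $u=\vect(U)/\sqrt{q_1}$ and define $u'$ likewise. For a positive semidefinite statistic $\hat G$ with $\|\hat G\|_F\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:reduce}
\E\langle\hat G,uu^\top\rangle=\E_0\big\langle\hat G,\E_\nu[L_\nu uu^\top]\big\rangle\le\Big(\E_{\nu,\nu'}\big[\langle u,u'\rangle^2\,\E_0L_\nu L_{\nu'}\big]\Big)^{1/2}.
\end{equation}
This bounds both cosines. For $\hat U$, let $\hat G$ be the projection onto $\vect(\hat U)$. For $\hat\nu$, take $\hat G=R(\hat\nu)^\top R(\hat\nu)/\|\hat\nu\|_F^2$, for which $\cos^2(\hat\nu,\nu)\le\langle\hat G,uu^\top\rangle$.

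One observation has covariance $I+A$ with $A=\left(\begin{smallmatrix}0&\nu^\top\\ \nu&0\end{smallmatrix}\right)$ and $\|A\|_2=\rho<1$. A Gaussian integral gives
\begin{equation}\label{eq:second}
\E_0L_\nu L_{\nu'}=\det(I-AA')^{-n/2}=\det(I-\rho^2M_2\otimes M_1)^{-n}.
\end{equation}

\medskip\noindent\textbf{Step 2: Symmetric functions.}
For a partition $\mu$ with $\len(\mu)$ parts, of which $m_j$ equal $j$, put $\pi_\mu(M)=\prod_j(\tr M^j)^{m_j}$ and $\zeta_\mu=\prod_jj^{m_j}m_j!$. Expanding $\log\det$ gives, for contractions $M,M'$ and $|x|<1$, the absolutely and uniformly convergent series
\begin{equation}\label{eq:expand}
\det(I-xM\otimes M')^{-n}=\sum_\mu x^{|\mu|}\frac{n^{\len(\mu)}}{\zeta_\mu}\pi_\mu(M)\pi_\mu(M').
\end{equation}
Let $s_\lambda(M)$ be the Schur polynomial in the eigenvalues of $M$. On $b\times b$ matrices it vanishes if $\len(\lambda)>b$. Otherwise it is the character of an irreducible polynomial representation $\varrho_\lambda$, which we take to satisfy $\varrho_\lambda(Z^*)=\varrho_\lambda(Z)^*$. The content of the box in row $i$ and column $j$ of $\lambda$ is $c=j-i$, and $\prod_\lambda$ denotes a product over boxes. We use these facts from \citet[Chapters I and VII]{Macdonald}.
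\begin{enumerate}
\item[(F1)] $\pi_\mu=\sum_{|\lambda|=|\mu|}\chi^\lambda_\mu s_\lambda$, where $\sum_\mu\zeta_\mu^{-1}\chi^\lambda_\mu\chi^{\lambda'}_\mu=\mathbf 1_{\lambda=\lambda'}$.
\item[(F2)] $\det(I-Z\otimes Z')^{-1}=\sum_\lambda s_\lambda(Z)s_\lambda(Z')$ when $\|Z\|_2\|Z'\|_2<1$.
\item[(F3)] $s_\lambda(I_a)/s_\lambda(I_b)=\prod_\lambda(a+c)/(b+c)$ when $\len(\lambda)\le b\le a$.
\item[(F4)] Let $M$ be the $b\times b$ corner of a Haar orthogonal matrix of order $a$, and let $\len(\lambda)\le b$. Then $\E s_\lambda(M)=0$ unless all parts of $\lambda$ are even. In that case it is the product of $(b+c)/(a+c)$ over the boxes in the odd-numbered columns of $\lambda$.
\end{enumerate}
Fact (F4) is the zonal polynomial formula $\int_{O(a)}s_{2\kappa}(DO)\,dO=Z_\kappa(DD^\top)/Z_\kappa(I_a)$ at $D=\mathrm{diag}(I_b,0)$, together with $Z_\kappa(I_a)=\prod_{(i,j)\in\kappa}(a+2j-1-i)$.

Let $\mathrm{P}(l)$ be the number of partitions of $l$.

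\begin{lemma}\label{lem:corner}
Let $b\le a\le nb$ and let $M$ be as in (F4). Put
\[
A_m=\sum_{|\mu|=m}\frac{n^{\len(\mu)}}{\zeta_\mu}\big(\E\pi_\mu(M)\big)^2 .
\]
Then $A_m=0$ for odd $m$, and $A_{2l}\le2\,\mathrm{P}(l)\,(nb/a)^{2l}$.
\end{lemma}

\begin{proof}
For real vectors $w=(w_\lambda)$ indexed by partitions of $m$ with at most $b$ parts, define the positive semidefinite form
\[
Q(w)=\sum_{|\mu|=m}\frac{n^{\len(\mu)}}{\zeta_\mu}\Big(\sum_\lambda\chi^\lambda_\mu w_\lambda\Big)^2 .
\]
By (F1), $A_m=Q(w)$ for $w_\lambda=\E s_\lambda(M)$. All contents exceed $-b$, so
\[
f_\lambda(y)=\prod_\lambda\frac{b+yc}{b+c}
\]
is positive and log-concave on $[0,1]$. We claim that for every $w$,
\begin{equation}\label{eq:two}
Q(w)\le n^m\sum_\lambda f_\lambda(1)\,w_\lambda^2\qquad\text{and}\qquad Q(w)\le n^m\sum_\lambda f_\lambda(1/n)\,w_\lambda^2 .
\end{equation}
The first bound follows from $\len(\mu)\le m$, (F1) and $f_\lambda(1)=1$.

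For the second, consider two kernels on complex $b\times b$ matrices of spectral norm less than one:
\begin{align*}
K(Z,Z')&=\det(I-Z\otimes\overline{Z'})^{-1}=\sum_\lambda s_\lambda(Z)\overline{s_\lambda(Z')},\\
\tilde K(Z,Z')&=\det(I-ZZ'^*)^{-b}=\sum_\lambda s_\lambda(I_b)\,s_\lambda(ZZ'^*).
\end{align*}
For any finite linear combination $N=\sum_je_j\varrho_\lambda(Z_j)$ we have $|\tr N|^2\le s_\lambda(I_b)\tr(NN^*)$, because $s_\lambda(I_b)$ is the dimension of $\varrho_\lambda$. So $K$ and $\tilde K-K$ are positive semidefinite kernels. By the Schur product theorem, so is $\tilde K^n-K^n$.

Fix $0<x<1$, put $F=\sum_\lambda w_\lambda s_\lambda$, and let $W,W'$ be independent Haar unitary matrices of order $b$. By \eqref{eq:expand}, (F1) and orthonormality of characters,
\[
\E\big[\overline{F(W)}F(W')K^n(xW,xW')\big]=x^{2m}Q(w).
\]
By (F2), $\tilde K^n(Z,Z')=\sum_\lambda s_\lambda(I_{nb})s_\lambda(ZZ'^*)$. Schur orthogonality gives $\E[\overline{F(W)}\varrho_\lambda(W)]=w_\lambda I/s_\lambda(I_b)$. Hence
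\[
\E\big[\overline{F(W)}F(W')\tilde K^n(xW,xW')\big]=x^{2m}\sum_\lambda\frac{s_\lambda(I_{nb})}{s_\lambda(I_b)}\,w_\lambda^2 .
\]
By (F3) the ratio equals $n^mf_\lambda(1/n)$. This proves \eqref{eq:two}.

Since $b/a\in[1/n,1]$, log-concavity gives $\min\{f_\lambda(1),f_\lambda(1/n)\}\le f_\lambda(b/a)$. Split the coordinates of $w$ according to which term attains this minimum, writing $w=w'+w''$. Use $Q(w)\le2Q(w')+2Q(w'')$ and apply the corresponding bound in \eqref{eq:two} to each part. This gives
\[
Q(w)\le2n^m\sum_\lambda f_\lambda(b/a)\,w_\lambda^2=2\Big(\frac{nb}a\Big)^m\sum_\lambda w_\lambda^2\prod_\lambda\frac{a+c}{b+c}.
\]
Now take $w_\lambda=\E s_\lambda(M)$. By (F4), only partitions with even parts contribute. There are none for odd $m$ and at most $\mathrm{P}(l)$ for $m=2l$. In such a partition, pair each box in an odd column with its right neighbor, whose content is larger by one. The function $(b+c)/(a+c)$ is positive and nondecreasing for $c>-b$, so (F4) gives $w_\lambda^2\le\prod_\lambda(b+c)/(a+c)$. Each term of the last sum is therefore at most one.
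\end{proof}

\noindent\textbf{Step 3: Summation.}
Let $A^{(s)}_m$ be the quantity in Lemma~\ref{lem:corner} for $M_s$. Note that $\rho^4(nq_1/p_1)(nq_2/p_2)=\theta^4$. By \eqref{eq:second}, \eqref{eq:expand} and Cauchy--Schwarz,
\[
1+\chi^2(P\,\|\,P_0)\le\sum_m\rho^{2m}\sqrt{A^{(1)}_mA^{(2)}_m}\le2\sum_{l\ge0}\mathrm{P}(l)\theta^{4l}=2\prod_{k\ge1}(1-\theta^{4k})^{-1}.
\]
Next, $\langle u,u'\rangle=\tr M_1/q_1$, and $(\tr M_1)^2\pi_\mu(M_1)=\pi_{\mu^+}(M_1)$, where $\mu^+$ is $\mu$ with two more parts equal to one. If $|\mu|=m$, then $\zeta_{\mu^+}\le(m+2)^2\zeta_\mu$ and $\len(\mu^+)=\len(\mu)+2$. The same argument therefore gives
\begin{align*}
\E\big[(\tr M_1)^2\,\E_0L_\nu L_{\nu'}\big]&\le\sum_m\rho^{2m}\,\frac{m+2}n\sqrt{A^{(1)}_{m+2}A^{(2)}_m}\\
&\le\frac{q_1}{p_1}\cdot4\sum_{l\ge0}(l+1)\mathrm{P}(l+1)\theta^{4l}=:\frac{q_1}{p_1}\,C_\theta^2 .
\end{align*}
The series converges for $\theta<1$. The right side of \eqref{eq:reduce} is thus at most $C_\theta/\sqrt{p_1q_1}$. \qed

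\subsection{Proof of Theorem~\ref{thm:white}}

We keep the notation $M_1,M_2,u,\hat G$ and condition on the design. Let $L_\nu$ now be the likelihood ratio of the responses with respect to pure noise. Then
\[
\E_0L_\nu L_{\nu'}=\exp\{\rho^2\Phi(M_1,M_2)\},\qquad \Phi(M_1,M_2)=\sum_i\langle M_1X_i,X_iM_2\rangle .
\]
By Cauchy--Schwarz, the bilinear form $\Phi$ has norm at most $\|\sum_iX_iX_i^\top\|_2^{1/2}\|\sum_iX_i^\top X_i\|_2^{1/2}$. The two factors are the norms of standard Gaussian matrices of sizes $q_1\times nq_2$ and $nq_1\times q_2$. As $n\to\infty$, their product is $(1+o_P(1))nq$. Put $b_s=p_s-2q_s-1$, so that $b_s/p_s\to1$. Since $\limsup\theta<1$, there is a fixed $h>1$ such that
\begin{equation}\label{eq:good}
h^2\rho^2\|\Phi\|\le\sqrt{b_1b_2}
\end{equation}
with probability tending to one. Fix a design satisfying \eqref{eq:good}.

For $b_s>0$, the matrix $M_s$ has density proportional to $\det(I-M^\top M)^{b_s/2}$ on $\{\|M\|_2<1\}$ \citep[Chapter 7]{Eaton}. The function
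\[
-\log\det(I-M^\top M)-\|M\|_F^2=\sum_{j\ge2}\frac{\tr(M^\top M)^j}{j}
\]
is convex. So $M_s$ is centered and $b_s$-strongly log-concave, and $\E e^{\langle A,M_s\rangle}\le e^{\|A\|_F^2/(2b_s)}$ for every $A$ \citep[Chapter 5]{Ledoux}. We may therefore bound $\E e^{h\rho^2\Phi(M_1,M_2)}$ by replacing $M_1$, and then $M_2$, with a matrix of independent $\mathcal N(0,1/b_s)$ entries. The form $\Phi$ has at most $q^2$ nonzero singular values, so \eqref{eq:good} gives
\[
\E e^{h\rho^2\Phi(M_1,M_2)}\le(1-h^{-2})^{-q^2/2}.
\]
Also, $\langle u,u'\rangle=\tr M_1/q_1$ is sub-Gaussian with variance proxy $1/(b_1q_1)$.

Let $k=q^2$, which is an integer. Apply the argument of \eqref{eq:reduce} to $\hat G^{\otimes k}$ and $(uu^\top)^{\otimes k}$, and then H\"older's inequality with exponent $h$:
\[
\E\langle\hat G,uu^\top\rangle^k\le\Big(\E\big[\langle u,u'\rangle^{2k}e^{\rho^2\Phi(M_1,M_2)}\big]\Big)^{1/2}\le\Big(\frac{Ck}{pq}\Big)^{k/2}.
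\]
By Jensen's inequality, $\E\langle\hat G,uu^\top\rangle\le\sqrt{Cq/p}\to0$. Designs that violate \eqref{eq:good} contribute $o(1)$, and the argument for $V$ is symmetric. \qed

\subsection{Proof of Corollary~\ref{cor}}

Divide the responses by $\sqrt{1+\tau^2}$. The new coefficient has the form \eqref{eq:prior} with $\rho^2=\tau^2/(1+\tau^2)$. The new noise covariance is $(1-\rho^2)I$, so the responses are white. Here $\theta^2=n\tau^2/(1+\tau^2)$, and $\theta^2-1$ has the sign of $(n-1)\tau^2-1$.

If $\theta<1$, apply Theorem~\ref{thm:lower}. If $\theta>1$, apply Theorem~\ref{thm:upper} conditionally on $(U,V)$, with $d_0=1$ and $\delta<\theta-1$, and multiply the estimate by $\sqrt{1+\tau^2}$. Since $\kappa_1=\kappa_2=1$, we have $c_s^2(\theta)=1-\theta^{-2}=\{(n-1)\tau^2-1\}/(n\tau^2)$, and \eqref{eq:loss} gives the stated limit. \qed

\end{document}
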